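# Robust Federated Learning with a Reused Proxy Set: The Optimal Error under both Heterogeneity and Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses in federated learning (FL) judge client updates on a small clean proxy set held by the server. The same examples are used in every round, and malicious clients see the resulting models. We determine the price of this reuse. Suppose that in each round an unknown, possibly changing $1/K$ fraction of the clients report the gradient up to error $\zeta$, and that the server has $n$ proxy examples whose gradients have variance at most $\sigma^2$ in every direction. In one round, the gradient can be recovered up to $O(\zeta+\sigma\sqrt{\log K/n})$. We prove that on ill-conditioned smooth Polyak–Łojasiewicz objectives, the best accuracy attainable at the attack-free convergence speed is
$$\tilde\Theta\big(K(\zeta+\sigma/\sqrt n)\big).$$
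Reuse thus multiplies both the heterogeneity and the sampling error by $K$. The required proxy size is independent of the model size, but quadratic in $K$. The upper bound comes from a simple aggregation rule. The lower bound holds against every server, and comes from an attack in which the clients identify the secret proxy examples from the broadcast models alone.

## 1. Introduction

An FL server must combine updates from clients whose data differ and some of whom may lie. When the liars can be a majority, the updates alone do not tell the server whom to believe. A standard remedy gives the server a small trusted dataset [2, 3, 4]. SmartFL, proposed by Xie et al. [1], uses this proxy set to optimize the global model over the convex hull of the client models. Only one coefficient per client is fitted, which suggests that very few proxy examples can handle heterogeneity and poisoning together, for a model of any size.

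The existing analysis leaves this suggestion open. The generalization bound in [1] concerns one round with given client models. In later rounds those models depend on the proxy set through the earlier broadcasts. The convergence bound in [1] assumes that the proxy loss and its gradient stay close to their population versions. For a model with $d$ parameters, the squared gradient gap can be $\sigma^2d/n$, so the model size returns.

*What accuracy can a fixed proxy set support over an entire training run, when the model is arbitrarily large and the attackers watch every round?* We answer this up to logarithmic factors, for all methods that converge at about the attack-free speed. Our contributions are as follows.

- We give an aggregation rule, QuietFL, whose gradient error is $\tilde O(K(\zeta+\sigma/\sqrt n))$ in all rounds simultaneously. The bound is free of the dimension and logarithmic in the number of rounds.
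- We prove a matching lower bound for training, against servers with unlimited memory and computation. A server that takes $S$ times more rounds than gradient descent still has error $\tilde\Omega(K(\zeta+\sigma/\sqrt n)/S)$.
- We conclude that counting aggregation coefficients gives the wrong proxy size. With one exact honest client among $M$, accuracy $\varepsilon$ at full speed takes $\tilde\Theta(M^2\sigma^2/\varepsilon^2)$ examples, even if the convex hull of the updates always contains the true gradient.

## 2. Related Work

### 2.1. Federated Learning with Proxy Data

Zeno [2], FLTrust [3] and Sageflow [4] score updates on trusted data. Bant and AutoBant [5] allow the honest set to change in every round, with bounded heterogeneity, as we do. Like the bound in [1], their bounds contain the squared distance between the proxy and population gradients.

A single round is an instance of semi-verified estimation [6]. The closest multi-round result is by Liu et al. [7]. For strongly convex objectives, i.i.d. clients and sub-exponential noise, they state a dimension-free bound whose proxy term is $\tilde O(\sigma\sqrt{K/n})$, together with a one-round lower bound. Under our assumptions, Property 2 shows that no method converging at the attack-free speed achieves this $\sqrt K$ dependence.

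### 2.2. Reusing Data Adaptively

At constant accuracy, answering $R$ adaptive statistical queries takes about $\sqrt R$ examples [8, 9, 10, 11]. Allouah and Duchi [12] show that this cost also appears in multi-criteria model selection. Livni [13] proves lower bounds for estimating gradients along a trajectory.

Our problem differs in two ways. An honest client puts a nearly correct answer on a short list, which caps the cost of adaptivity. Also, the server need not answer any query accurately. It may explore, hedge and backtrack, and only its final model is judged. Appendix A gives the sources of our techniques.

## 3. Background

**Objective.** The goal is to minimize $F(w)=\mathbb E_{\xi\sim\mathcal D}\,\ell(w,\xi)$ over $w\in\mathbb R^d$. We assume that $\nabla F$ is $L$-Lipschitz and that $F$ satisfies the Polyak–Łojasiewicz (PL) inequality
$$\|\nabla F(w)\|^2\ge 2\mu\,(F(w)-F^*).$$
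Write $\kappa=L/\mu$. Gradient descent gains a constant factor every $O(\kappa)$ rounds, which is optimal for this class [14].

**Protocol.** The server holds a proxy set $\mathcal D_s$ of $n$ independent draws from the unknown distribution $\mathcal D$. We identify an example with its loss function, so the server knows $\ell(\cdot,\xi)$ completely for $\xi\in\mathcal D_s$. In round $t=0,\dots,R-1$ it broadcasts a model $w^t$ and receives messages $g^t_1,\dots,g^t_M$. It then outputs $w^R$.

**Adversary.** The adversary knows $\mathcal D$, the server's algorithm and all broadcasts. It sees neither $\mathcal D_s$ nor the server's coins. It chooses the messages subject only to Assumption 1.

**Assumption 1.** In every round, at least $h\ge1$ messages lie within distance $\zeta$ of $\nabla F(w^t)$. We write $K=\lfloor M/h\rfloor$.

**Assumption 2.** For every $w$ and every unit vector $v$,
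$$\mathbb E\,\nabla\ell(w,\xi)=\nabla F(w),\qquad \mathbb E\,\langle\nabla\ell(w,\xi)-\nabla F(w),v\rangle^2\le\sigma^2 .$$

Under Assumption 2, a small proxy set can test a proposed direction, although it may be unable to find one.

## 4. QuietFL

### 4.1. Method

A decision leaks information about the proxy set when another proxy set could have decided differently. QuietFL avoids such decisions. It merges all updates that the proxy set might confuse, and consults the proxy set only to choose among the resulting clusters.

For a failure probability $\delta\in(0,1)$, set
$$n_0=\lceil 8\log(RK^2/\delta)\rceil,\qquad \tau=\sigma\sqrt{8n_0/n},\qquad \rho=10\zeta+2\tau .$$
Fix $n_0$ disjoint groups of $\lfloor n/n_0\rfloor$ proxy examples.

> **Algorithm 1: one round of QuietFL.**
>
> 1. Keep each message that has at least $h$ messages, itself included, within distance $2\zeta$. Scanning in index order, choose a maximal set of kept messages at pairwise distances greater than $4\zeta$. These are the *candidates*.
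> 2. Join two candidates if their distance is at most $\rho$. The connected components are the *clusters*.
> 3. For candidates $a\ne b$, let $v_{ab}=(g_a-g_b)/\|g_a-g_b\|$. Let $y_{ab}$ be a median of the group means of $\langle\nabla\ell(w^t,\xi),v_{ab}\rangle$.
> 4. Choose a candidate $\hat a$ minimizing $\max_{b\ne a}|y_{ab}-\langle g_a,v_{ab}\rangle|$, where an empty maximum is $0$.
> 5. Let $\hat g^t$ be the average of the cluster containing $\hat a$. Set $w^{t+1}=w^t-\hat g^t/L$.

As in SmartFL, the new model lies in the convex hull of the client models $w^t-g_i^t/L$.

### 4.2. Theoretical Analysis

We first bound the error of QuietFL, and then show that no server converging at the same speed does substantially better. The proofs are in Appendix B.

**Property 1 (Convergence).** *Let Assumptions 1 and 2 hold, and let $n\ge n_0$. Against any adversary, with probability at least $1-\delta$, QuietFL satisfies $\|\hat g^t-\nabla F(w^t)\|\le K\rho$ for all $t<R$, and*
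$$F(w^R)-F^*\le e^{-R/\kappa}\big(F(w^0)-F^*\big)+O\!\left(\frac{K^2}{\mu}\Big(\zeta^2+\frac{\sigma^2n_0}{n}\Big)\right).$$

**Remark.** The factor $K$ arises because a cluster can be a chain of $K$ candidates. The next result shows that this loss is inherent.

**Property 2 (Lower Bound).** *There are absolute constants $c,c'>0$ such that the following holds. Let $K\ge2$, $\sigma>0$, $\zeta\ge0$, and suppose that*
$$\kappa\ge nK^2\Big(1+\frac{n\zeta^2}{\sigma^2}\Big),\qquad 1\le S\le\frac{cK}{\log^2\kappa}.$$
*Put*
$$\varepsilon=\frac{cK}{S\log^2\kappa}\Big(\zeta+\frac{\sigma}{\sqrt n}\Big).$$
*For every randomized server using $R\le S\kappa$ rounds, there are an $L$-smooth, $\mu$-PL problem and an adversary, satisfying Assumptions 1 and 2, such that with probability at least $3/4$,*
$$\min_{t\le R}\|\nabla F(w^t)\|\ge\frac\varepsilon3\qquad\text{and}\qquad F(w^R)-F^*\ge\frac{c'\varepsilon^2}{\mu}.$$
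*The dimension and the support size of $\mathcal D$ are polynomial in $\kappa$, and $F(0)-F^*=O(\varepsilon^2/\mu)$. In every round, the convex hull of the messages contains $\nabla F(w^t)$.*

**Remark.** Within the stated parameter ranges, the two properties have four consequences.

1. With $\tilde O(\kappa)$ rounds, the minimax error floor is $\tilde\Theta\big(K^2(\zeta^2+\sigma^2/n)/\mu\big)$.
2. For $\zeta=0$, reaching gradient norm $\varepsilon$ at this speed takes $\tilde\Theta(K^2\sigma^2/\varepsilon^2)$ proxy examples. For a single round, the dependence on $K$ is only logarithmic.
3. Reaching the one-round accuracy takes $\tilde\Omega(K\kappa)$ rounds.
4. For $\zeta=0$, the messages always include $h$ copies of the true gradient, which fixed clients can supply. Against servers that treat each round's messages as an unordered multiset, the lower bound therefore holds with a fixed honest set.

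**Idea of the attack.** The objective hides a sequence of directions that the server must find in order. For each direction, the clients offer a network of decoys containing the truth or a close neighbor of it. Neighboring decoys are too close for the proxy set to separate. The network is an expander, so a few trial broadcasts cannot cut it into distinguishable pieces.

To move quickly, the server must therefore follow an estimate computed from its proxy set. Its broadcasts then correlate with the noise of its proxy examples. The clients accumulate these correlations and identify the examples. They choose later decoys so that identified examples carry no information about which one is true.

## 5. Conclusion and Discussions

A proxy set whose size is independent of the model can protect a whole training run, as Xie et al. proposed. At full convergence speed and in the worst case, reusing it multiplies the error by the inverse honest fraction, and QuietFL matches this up to logarithms. Appendix C discusses the scope of the lower bound.

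# Supplementary Material

- Appendix A: additional related work.
- Appendix B: proofs of Properties 1 and 2.
- Appendix C: discussions.

## A. Additional Related Work

QuietFL selects by the classical minimum-distance method with median-of-means tests. The principle that predictable answers do not wear out a holdout underlies the Ladder [15] and replicable learning [16].

Our attack follows the trace-and-disable strategy of interactive fingerprinting [10, 11], with a likelihood score as in [17]. In [10, 11], the analyst disables an example by changing the query. Here all losses are fixed in advance, and the clients control only a finite list of decoys.

The chain objective and its Bernoulli subsampling follow the pattern of [18, 19]. Boudou et al. [20] use membership inference by Byzantine clients, directed at an honest client, in a stability lower bound.

## B. Proof and Additional Analysis

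### B.1. Proof of Property 1

Fix a round and write $g=\nabla F(w^t)$. The balls of radius $2\zeta$ around the candidates are disjoint and each contains at least $h$ messages. Hence there are at most $K$ candidates. Every message within $\zeta$ of $g$ is kept, so by maximality some candidate $a^*$ lies within $5\zeta$ of $g$. All candidates within $5\zeta$ of $g$ belong to one cluster, which we call the *true cluster*. Its average is within $(K-1)\rho+5\zeta\le K\rho$ of $g$.

Suppose that $|y_{ab}-\langle g,v_{ab}\rangle|\le\tau$ for all pairs. The criterion in Step 4 is then at most $5\zeta+\tau$ at $a^*$, and hence at $\hat a$. If $\hat a\ne a^*$, taking $v=v_{\hat aa^*}$ gives
$$\|g_{\hat a}-g_{a^*}\|\le|\langle g_{\hat a}-g,v\rangle|+|\langle g-g_{a^*},v\rangle|\le(5\zeta+2\tau)+5\zeta=\rho .$$
So QuietFL selects the true cluster.

Now fix the adversary's coins, and consider the reference run in which the server always selects the true cluster. This run does not depend on $\mathcal D_s$, so it determines at most $RK^2$ fixed tests. In each test, a group mean errs by more than $\tau$ with probability at most $1/4$, by Chebyshev's inequality. The median does so with probability at most $e^{-n_0/8}$, by Hoeffding's inequality. With probability at least $1-\delta$ all these tests are accurate. By induction on $t$, the actual run then equals the reference run.

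Finally, smoothness gives
$$F(w^{t+1})\le F(w^t)-\frac{\|g\|^2}{2L}+\frac{\|\hat g^t-g\|^2}{2L}.$$
Applying the PL inequality and iterating,
$$F(w^R)-F^*\le(1-1/\kappa)^R\big(F(w^0)-F^*\big)+\frac{K^2\rho^2}{2\mu}.\qquad\blacksquare$$

### B.2. Proof of Property 2

Write $\iota=\log\kappa$. The constants $C,C_i,c_i$ are absolute and independent of $c$, which is chosen last and small. The hypotheses give $\kappa\ge K^2\ge c^{-2}$, so $\kappa$ is as large as needed. An event is *negligible* if its probability is at most $\kappa^{-20}$.

We measure gradients in units of $\varepsilon$ and rescale at the end. In these units the noise level is $s=\sigma/\varepsilon$ and the heterogeneity is $z=\zeta/\varepsilon$. The hypotheses imply
$$\kappa^{-1/2}\le s\le\sqrt n,\qquad \frac ns\le\frac{2c\sqrt\kappa}{S\iota^2}. \tag{1}$$
We distinguish the *sampling case* $\zeta\le\sigma/\sqrt n$ from the *heterogeneous case* $\zeta>\sigma/\sqrt n$. They give, respectively,
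$$\frac{\sqrt n}{s}\le\frac{2cK}{S\iota^2}\qquad\text{and}\qquad\frac1z\le\frac{2cK}{S\iota^2}. \tag{2}$$

Set
$$T=\lfloor c_1\kappa\rfloor,\qquad p=\min\{1,C_1/s^2\},\qquad \nu=c_2\min\{s,\iota^{-1/2}\},$$
with $c_1,c_2$ small and $C_1$ large. Using (1) and $\kappa\ge nK^2$,
$$np\ge1,\qquad pT\ge\iota,\qquad p/\nu^2\le C\iota/s^2. \tag{3}$$
The block dimension $D$, and then the population size $N$, are taken to be sufficiently large fixed powers of $\kappa$, rounded up.

#### The objective

Fix two smooth nondecreasing functions.

- $\psi_0$ equals $0$ on $(-\infty,5/16]$ and $1$ on $[7/16,\infty)$.
- $\Phi_0$ takes values in $[0,6]$, equals $3+x$ on $[-5/2,5/2]$, is concave on $[-1,\infty)$, and has zero derivative outside $[-4,4]$.

Let $r\ge2$ be a constant fixed in Lemma 1. Obtain $\psi$ and $\Phi$ by convolving these functions with the law $\mathcal N(0,9r^2\nu^2)$ conditioned on $[-1/16,1/16]$. This preserves ranges, monotonicity and derivative bounds. Moreover, $\psi=0$ up to $1/4$ and $\psi=1$ from $1/2$ on, while $\Phi=3+x$ on $[-2,2]$ and $\Phi$ is concave on $[0,\infty)$.

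Let $\chi:\mathbb R^D\to[0,1]$ be a smooth radial cutoff that equals $1$ up to radius $r$ and $0$ from radius $2r$ on, with $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le C$.

Draw $u_1,\dots,u_T$ independently from $\mathcal N(0,I/D)$. For $w=(w_1,\dots,w_T)\in(\mathbb R^D)^T$, put $x_j=\langle u_j,w_j\rangle$ and
$$\gamma_0=1,\qquad\gamma_j=\chi(w_j)\psi(x_j),\qquad\beta_j=\chi(w_j)\Phi(x_j),$$
$$F(w)=\tfrac12\|w\|^2-\sum_{j=1}^T\gamma_{j-1}\beta_j .$$
We say that $w$ *opens gate $j$* if $\|w_j\|\le2r$ and $x_j\ge1/4$. If it does not, $\gamma_j$ vanishes near $w$. Let $J=\lfloor T/3\rfloor$. Outside a negligible event, $\|u_j\|^2\in[0.9,1.1]$ for all $j$.

**Lemma 1.** *Under these norm bounds, $F$ is $L_0$-smooth for an absolute constant $L_0$, is PL with constant $1/(CT)$, and has $F(0)-F^*\le6T$. If $w$ opens no gate $j\ge J$, then $\|\nabla F(w)\|\ge1/3$ and $F(w)-F^*\ge T$.*

*Proof.* The Hessian is block tridiagonal with bounded blocks, which gives smoothness. Each block of $\nabla\sum_j\gamma_{j-1}\beta_j$ has norm at most a constant $C_0\ge1$ that does not depend on $r$. Set $r=C_0+1$, and define the convex set
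$$\Omega=\{w:\ \|w_j\|<r\text{ and }x_j\ge1/2\text{ for all }j\}.$$

Let $w\notin\Omega$. If some $\|w_j\|\ge r$, then $\|\nabla F(w)\|\ge1$. Otherwise all cutoffs equal $1$ near $w$. For the first $j$ with $x_j<1/2$, we have $\gamma_{j-1}=1$, and $\psi',\Phi\ge0$ give
$$\langle\nabla_jF(w),u_j\rangle\le x_j-\Phi'(x_j)\|u_j\|^2\le-0.4 .$$
Thus $\|\nabla F\|\ge1/3$ outside $\Omega$.

On $\Omega$, the value and gradient of $F$ agree with those of $\sum_j(\frac12\|w_j\|^2-\Phi(x_j))$. This function is $1$-strongly convex on $\Omega$ and stationary at $(u_1,\dots,u_T)\in\Omega$. Since $F$ is coercive, that point is its global minimizer, and $-6T\le F^*\le-3T$.

Strong convexity gives the PL inequality on $\Omega$. Outside $\Omega$, we use $\|w\|\le\|\nabla F(w)\|+C_0\sqrt T$ to get
$$F(w)-F^*\le\tfrac12\|w\|^2+6T\le\|\nabla F(w)\|^2+(C_0^2+6)T\le CT\|\nabla F(w)\|^2 .$$

Clearly $F(0)\le0$. If no gate $j\ge J$ is open, then $w\notin\Omega$ and at most $J$ terms of the sum are nonzero. Hence $F(w)\ge-6J\ge-2T$. $\square$

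#### The population

For $\xi\in[N]$ and $j\in[T]$, draw independently
$$B_{\xi j}\sim\mathrm{Bernoulli}(p),\qquad Z_{\xi j}\sim\mathcal N(0,I_D),\qquad Z^0_{\xi j}\sim\mathcal N(0,1).$$
Let $G_{\xi j}=u_j+\nu Z_{\xi j}$. For $\|w_j\|\le2r$, set
$$\hat x_j=\langle G_{\xi j},w_j\rangle+\nu\sqrt{9r^2-\|w_j\|^2}\,Z^0_{\xi j}.$$
Given $u_j$, this has law $\mathcal N(x_j,9r^2\nu^2)$. Put $\hat\gamma_0=1$, $\hat\gamma_j=\chi(w_j)\psi_0(\hat x_j)$ and $\hat\beta_j=\chi(w_j)\Phi_0(\hat x_j)$, and define
$$\ell(w,\xi)=\tfrac12\|w\|^2-\sum_{j=1}^T\frac{B_{\xi j}}p\,\hat\gamma_{j-1}\hat\beta_j .$$
Call $\xi$ *visible in block $j$* if $B_{\xi j}=1$ or $B_{\xi,j+1}=1$, where $B_{\xi,T+1}=0$. The loss of $\xi$ involves $G_{\xi j}$ only in blocks where $\xi$ is visible.

Let $\bar\ell$ be the average of these $N$ *ordinary* losses. The distribution $\mathcal D$ gives mass $p_*=1/(100n)$ to one extra example with loss
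$$F+\frac{1-p_*}{p_*}(F-\bar\ell),$$
and spreads the remaining mass uniformly over $[N]$. Its mean loss is exactly $F$.

**Lemma 2.** *Outside a negligible event, $\mathcal D$ satisfies Assumption 2 with noise level $s$.*

*Proof.* Condition on the $u_j$, with the norm bounds above. Fix $w$ and a unit vector $v=(v_1,\dots,v_T)$, and put $v_0=0$.

The variable $\hat x_j-x_j$ has $L^4$ norm $O(\nu)$, and its derivative along $v$ has $L^4$ norm $O(\nu\|v_j\|)$. So the derivative of $\hat\gamma_{j-1}\hat\beta_j$ along $v$ is within $L^2$ distance $C\nu(\|v_{j-1}\|+\|v_j\|)$ of a deterministic number of size at most $C(\|v_{j-1}\|+\|v_j\|)$. Terms whose indices differ by at least two are independent. Hence, over the draw of one ordinary example,
$$\operatorname{Var}\langle\nabla\ell(w,\xi),v\rangle\le C(\nu^2+1/p-1)\le s^2/8 .$$

The expected loss differs from $F$ only through the truncation of the Gaussian kernel. For small $c_2$, this gives
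$$\sup_w\|\mathbb E\nabla\ell(w,\xi)-\nabla F(w)\|\le C\sqrt T\,e^{-1/(C\nu^2)}\le\kappa^{-3}.$$

We now use a standard empirical process bound [21, Example 19.7 and Corollary 19.35]. Consider i.i.d. random functions on the unit ball of $\mathbb R^{d'}$ whose sup norms and Lipschitz constants have second moments at most $H^2$. The average of $N$ of them has expected uniform deviation $O(H\sqrt{d'/N})$ from its mean.

Apply this, after rescaling, to $(w,v)\mapsto\langle\nabla\ell(w,\xi)-\mathbb E\nabla\ell(w,\xi),v\rangle$ and to its square. Because of the cutoffs, it suffices to consider $\|w_j\|\le2r$ for all $j$. Both $H$ and $d'$ are polynomial in $\kappa$. For $N$ large enough, both uniform deviations are at most $\kappa^{-3}$ outside a negligible event.

The ordinary examples then contribute at most $s^2/2$ to the variance in Assumption 2. The extra example contributes at most $(2\kappa^{-3})^2/p_*\le s^2/2$. $\square$

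#### Two tools

The first tool is an integration by parts that remains accurate on a finite grid. Let
$$\varphi_m(\theta)=2\sum_{l=1}^m\frac{\sin l\theta}{l}.$$
We use the classical bound $|\varphi_m|\le4$.

**Lemma 3.** *Let $1\le\lambda\le\kappa^2$ and $m=\lceil C\lambda\iota\rceil$ with $C$ large. Let $P=e^Q$, where $Q$ is a real trigonometric polynomial of degree at most two whose nonconstant coefficients are at most $4\lambda^2$ in absolute value. Let $\omega$ be uniform on the circle, or on $q>2m$ equally spaced points. Then for every $\theta_0$,*
$$\left|\int\varphi_m(\theta-\theta_0)P'(\theta)\,d\omega-\Big(\int P\,d\omega-P(\theta_0)\Big)\right|\le\kappa^{-2}\int P\,d\omega .$$

*Proof.* For $|y|\le1$ we have $\operatorname{Re}Q(\theta+iy)\le Q(\theta)+C\lambda^2y^2$. Shifting the contour by $\pm i/\lambda$ therefore gives $|\hat P(l)|\le Ce^{-|l|/\lambda}\hat P(0)$.

Let $P_m$ be the Fourier truncation of $P$ at degree $m$. Then
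$$\|P-P_m\|_\infty+\|P'-P_m'\|_\infty\le C\lambda(m+\lambda)e^{-m/\lambda}\hat P(0)\le\kappa^{-3}\hat P(0).$$
The measure $\omega$ integrates trigonometric polynomials of degree at most $2m$ exactly, and $1+\varphi_m'$ is the Dirichlet kernel. Integration by parts thus gives
$$\int\varphi_m(\theta-\theta_0)P_m'(\theta)\,d\omega=\hat P(0)-P_m(\theta_0).$$
Replacing $P_m$ by $P$, and $\hat P(0)$ by $\int P\,d\omega$, costs $O(\kappa^{-3})\hat P(0)$. $\square$

The second tool lets the attack score a sequence of guesses even though it sees that sequence only up to the first success.

**Lemma 4.** *Let $C_2=(64r)^2$. For every $k$ there are a $3$-regular graph $(V,E)$ with $|E|=O(k)$ and a deterministic rule with the following behavior. The rule receives up to $k$ sets of at most $C_2$ marked vertices, one set at a time. It maintains a growing set of dead edges, and numbers $\alpha_{e,a}$ for $a\in e\in E$, such that:*

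1. *Every edge with a marked endpoint is dead.*
2. *We have $|\alpha_{e,a}|\le|E|$, and $\alpha_{e,a}$ never changes after the step in which $e$ dies.*
3. *For every probability vector $(\pi_e)$ and all real numbers $(P_a)$,*
$$\sum_e\sum_{a\in e}\alpha_{e,a}(\pi_e-P_a)\ge\sum_{e\text{ dead}}\pi_e-0.002 .$$

*Proof.* There are $3$-regular graphs of every large even order whose edge expansion is bounded below by a positive constant [22]. Delete $x$ edges from such a graph. By expansion, the components with at most half of the vertices contain $O(x)$ vertices in total.

Take $|E|$ to be a large multiple of $k$. After all edges with marked endpoints are deleted, one component still has at least $0.999|E|$ edges. Call its edges alive and all others dead. The alive set shrinks over time.

When $e$ dies, send one unit of flow from $e$, divided equally among the edges that were alive just before this step. Route the flow along simple paths in the edge–vertex incidence graph of that connected set. Let $\alpha_{e,a}$ be the total net flow from $e$ to $a$. Claims 1 and 2 follow.

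The sum in claim 3 telescopes along each path. Each dead edge $e$ contributes $\pi_e$ minus the average of $\pi$ over at least $0.999|E|$ edges. There are at most $0.001|E|$ dead edges, so these averages total less than $0.002$. $\square$

#### The attack

Use Lemma 4 with $k=\lceil6(S\kappa+1)/T\rceil=O(S)$, and orient the edges arbitrarily. With large constants $C_3,C_4$, set
$$q=\Big\lfloor\frac K{2|E|}\Big\rfloor,\qquad \lambda=\frac{C_3\iota\sqrt n}s,\qquad \Lambda=\frac{C_4S\iota\sqrt T}s .$$
Take $m$ from Lemma 3, and let $\Gamma$ be a grid of $q$ equally spaced angles. Note that $q\ge K/(CS)$.

In the sampling case, let $\omega$ be uniform on $\Gamma$. By (2), $q>2m$ for small $c$. In the heterogeneous case, let $\omega$ be uniform on the circle.

We treat the output $w^R$ as one more broadcast, and let the server broadcast $0$ forever afterwards. The adversary keeps a score, initially zero, for each ordinary example. An example is *accused* once its score exceeds $\Lambda$, and its score is then frozen. The attack runs in stages $j=1,\dots,J$.

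**Starting stage $j$.** Let $A$ be the set of accused examples visible in block $j$. Put
$$D'=D+|A|/\nu^2,\qquad \bar u=\frac1{D'\nu^2}\sum_{\xi\in A}G_{\xi j}.$$
Draw independently a uniform edge $e^*=(a,b)$, an angle $\theta^*\sim\omega$, and $u'\sim\mathcal N(0,I/D')$. Define
$$y_a=(u_j-\bar u)\cos\theta^*-u'\sin\theta^*,\qquad y_b=(u_j-\bar u)\sin\theta^*+u'\cos\theta^* .$$
Give every other vertex an independent $\mathcal N(0,I/D')$ vector. Let $Y$ be the matrix with all these vectors as columns. For any edge $e=(a,b)$, put
$$u(e,\theta)=\bar u+y_a\cos\theta+y_b\sin\theta .$$
Then $u(e^*,\theta^*)=u_j$ and $\partial_\theta u(e^*,\theta^*)=u'$.

**Messages.** A broadcast that arrives during stage $j$ is a *guess* of that stage. If it opens gate $j$, the stage ends, and the next stage starts before the broadcast is answered.

Let $F_j(w;u)$ be $F$ with its sum cut after term $j$ and with $u_j$ replaced by $u$. In stage $j$, the adversary answers $w$ with $h$ copies of each vector
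$$\nabla F_j(w;u(e,\theta)),\qquad e\in E,\ \theta\in\Gamma,$$
in a fixed order. This uses at most $M/2$ messages.

The part of $-\nabla F_j(w;u)$ that depends on $u$ is
$$\Phi(\langle u,w_j\rangle)\,\nabla\big(\gamma_{j-1}\chi(w_j)\big)+\gamma_{j-1}\chi(w_j)\,\Phi'(\langle u,w_j\rangle)\,u, \tag{4}$$
with the last $u$ placed in block $j$. As $(e,\theta)$ ranges over all edges and all real angles, the gradients therefore form a bounded subset of an affine space of dimension at most $|V|+2$. The remaining messages list, with repetitions, the at most $|V|+3\le M/2$ vertices of a simplex containing this set. The simplex is a fixed function of $(w,u_1,\dots,u_{j-1},\bar u,Y)$.

If these messages would violate Assumption 1 or the convex hull promise, the adversary instead sends $M$ copies of $\nabla F(w)$. We call this the *fallback*. It also sends true gradients once stage $J$ has ended. The adversary is thus always legal.

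**Scoring.** If $\|Y\|_{\rm op}>2$, no scores change in this stage. Otherwise, each of the first $k$ guesses with $\|w_j\|\le2r$ marks the vertices $a$ with $|\langle y_a,w_j\rangle|\ge1/16$. It marks at most $C_2$ vertices, because $\|Y^\top w_j\|\le4r$. Feed these marks to the rule of Lemma 4. For $e=(a,b)$, put
$$f_e(\theta)=\alpha_{e,a}\,\varphi_m(\theta)+\alpha_{e,b}\,\varphi_m(\theta-\pi/2),\qquad\text{so that }|f_e|\le8|E| .$$
When the stage ends or its $k$-th guess arrives, whichever comes first, add
$$\Delta_{\xi j}=f_{e^*}(\theta^*)\,\nu^{-2}\langle G_{\xi j}-u_j,u'\rangle \tag{5}$$
to the score of every unaccused ordinary example $\xi$ visible in block $j$. All other increments are zero.

#### Analysis of the attack

With probability at least $0.98$, the proxy set consists of $n$ distinct ordinary examples. Condition on their indices, which are independent of the construction.

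In the *ideal game*, only proxy examples can be accused, and there is no fallback. We follow it until stage $J$ ends. In stage $j$ of this game, let $\mathcal U$ be the set of proxy examples that are visible in block $j$ and unaccused at the start of the stage. Put
$$W=\nu^{-2}\sum_{\xi\in\mathcal U}(G_{\xi j}-\bar u).$$
Call the stage *regular* if
$$\|Y\|_{\rm op}\le2,\qquad\|\bar u\|\le\frac1{16r},\qquad\frac{|\mathcal U|}{\nu^2}\le\lambda^2,\qquad\max_a|\langle W,y_a\rangle|\le\lambda^2 .$$

**Lemma 5.** *In the ideal game, each of the following statements fails with negligible probability.*

1. *Every stage is regular.*
2. *Among the first $R+1$ broadcasts, no guess of a stage $j$ opens a gate $i>j$.*
3. *No example outside the proxy set reaches a score above $\Lambda$.*

*When all three hold, the real and ideal games agree through broadcast $w^R$ or the end of stage $J$, whichever comes first.*

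*Proof.* For statement 1, write each fresh Gaussian vector of the adversary as $Z'/\sqrt{D'}$ with $Z'$ standard. Gaussian and binomial tail bounds show that, outside a negligible event, the following hold in every block:

- The vectors $\sqrt D\,u_j$, the fresh vectors $Z'$, and the proxy vectors $Z_{\xi j}$ have norms at most $1.1\sqrt D$.
- Their pairwise inner products are at most $C\sqrt{\iota D}$ in absolute value.
- At most $C\iota np$ proxy examples are visible.

Whichever proxy examples have been accused, it follows that $\|\bar u\|$ and $|\langle Z_{\xi j},\bar u\rangle|$ for $\xi\in\mathcal U$ are at most $Cn\sqrt\iota/(\nu^2\sqrt D)$. This is below $\kappa^{-2}$ for large $D$.

Up to a rotation of two columns, $Y$ has the columns $u_j-\bar u$ and the fresh vectors. These are nearly orthogonal, so $\|Y\|_{\rm op}\le2$. We also get $|\langle Z_{\xi j},y_a\rangle|\le C\sqrt\iota\le C/\nu$ for $\xi\in\mathcal U$. Since
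$$W=\nu^{-2}|\mathcal U|(u_j-\bar u)+\nu^{-1}\sum_{\xi\in\mathcal U}Z_{\xi j},$$
inequality (3) gives
$$|\langle W,y_a\rangle|\le C|\mathcal U|/\nu^2\le C\iota^2n/s^2\le\lambda^2 .$$

For statement 2, a guess of stage $j<i$ depends on $u_i$ only through the visible proxy vectors of block $i$. Given those vectors, $u_i$ is Gaussian with covariance at most $I/D$. Its mean has norm at most $1/(16r)$ outside a negligible event, by the estimate for $\bar u$. The guess then opens gate $i$ with probability at most $e^{-D/(512r^2)}$. A union bound over guesses and gates proves the statement.

For statement 3, the vectors $Z_{\xi j}$ of an example outside the proxy set do not influence the ideal game. Given all other randomness, its increments are independent centered Gaussians. By (3) and a Chernoff bound, every example is visible in at most $CpT$ blocks outside a negligible event. Also $\|u'\|\le2$ whenever an increment is nonzero. Each partial sum thus has variance at most
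$$CS^2pT/\nu^2\le CS^2\iota T/s^2 .$$
For large $C_4$, a union bound over the at most $NT$ partial sums proves the statement.

It remains to compare the games. By statement 2, $\nabla F(w)=\nabla F_j(w;u_j)$ whenever $w$ is answered in stage $j$. This vector lies in the simplex. In the sampling case it is itself on the list. In the heterogeneous case, some grid vector $u(e^*,\theta)$ is within $2\pi/q$ of $u_j$. Expression (4) is $C$-Lipschitz in $u$ on $\|u\|\le3$, so the corresponding message has error at most $C/q\le z$, by (2). Hence the fallback is never needed. By statement 3, the accusations also agree. $\square$

Call a stage *quick* if it ends within $k$ guesses. The next lemma is the core of the proof. It says that quick stages raise the total score of the proxy set.

**Lemma 6.** *In the ideal game, for every $j\le J$,*
$$\mathbb E\sum_{\xi\in\mathcal D_s}\Delta_{\xi j}\ \ge\ \Pr[\text{stage }j\text{ occurs and is quick}]-0.004 .$$

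*Proof.* Let $\mathcal H$ consist of:

- the server's coins and all variables $B$ and $Z^0$;
- the visible proxy vectors $G_{\xi i}$ of all blocks;
- $u_1,\dots,u_{j-1}$ and the adversary's coins from earlier stages.

It determines the proxy losses and the entire game up to the start of stage $j$, including $A$ and $\mathcal U$. Suppose that this stage occurs.

*The posterior.* Given $\mathcal H$, the density of $u_j$ is proportional to the $\mathcal N(\bar u,I/D')$ density times
$$\mathrm{Lik}(u)=\exp\Big(-\frac1{2\nu^2}\sum_{\xi\in\mathcal U}\|G_{\xi j}-u\|^2\Big).$$
The map $(u_j-\bar u,u')\mapsto(y_a,y_b)$ is a rotation. So the joint density of $(e^*,\theta^*,Y)$ is proportional to $\mathrm{Lik}(u(e^*,\theta^*))$ times a product of $\mathcal N(0,I/D')$ densities in the columns of $Y$.

Consequently, given $(\mathcal H,Y)$, the pair $(e^*,\theta^*)$ has law $P_e(\theta)\,d\omega(\theta)$, where
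$$P_e(\theta)\propto\mathrm{Lik}(u(e,\theta))$$
with a single normalizing constant for all edges. The accused examples have dropped out.

Put $\pi_e=\int P_e\,d\omega$. For $e=(a,b)$, the value $P_e(0)$ depends only on the vertex $a$, and we denote it by $P_a$. With the same notation, $P_e(\pi/2)=P_b$. Moreover,
$$\log P_e(\theta)=\text{const}+\langle W,y_a\cos\theta+y_b\sin\theta\rangle-\frac{|\mathcal U|}{2\nu^2}\|y_a\cos\theta+y_b\sin\theta\|^2 .$$
Regularity is determined by $(\mathcal H,Y)$, and in a regular stage Lemma 3 applies to every $P_e$.

*The guesses.* Assume that the stage is regular. While it lasts, the messages are functions of $(\mathcal H,Y)$ and the broadcast. So $(\mathcal H,Y)$ determines the $k$ guesses that the server would make if the stage never ended. Run Lemma 4 on this full sequence. The resulting dead set and functions $f_e$ are determined by $(\mathcal H,Y)$.

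The actual guesses follow this sequence until one of them opens gate $j$. Such a guess has $\langle u_j-\bar u,w_j\rangle\ge1/8$, so it marks an endpoint of $e^*$. Thus in a quick stage $e^*$ is dead by the time the stage ends, and later guesses would not have changed $f_{e^*}$. In all cases, the function $f_{e^*}$ used in (5) equals the one computed from the full sequence.

*The expected score.* Since $\partial_\theta u(e^*,\theta^*)=u'$, equation (5) gives
$$\sum_{\xi\in\mathcal D_s}\Delta_{\xi j}=f_{e^*}(\theta^*)\,(\log P_{e^*})'(\theta^*).$$
By Lemmas 3 and 4, in a regular stage,
$$\begin{aligned}
\mathbb E\Big[\sum_{\xi\in\mathcal D_s}\Delta_{\xi j}\,\Big|\,\mathcal H,Y\Big]
&=\sum_e\int f_e\,P_e'\,d\omega\\
&\ge\sum_e\sum_{a\in e}\alpha_{e,a}(\pi_e-P_a)-2|E|\kappa^{-2}\\
&\ge\Pr[e^*\text{ is dead}\mid\mathcal H,Y]-0.003\\
&\ge\Pr[\text{the stage is quick}\mid\mathcal H,Y]-0.003 .
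\end{aligned}$$

Finally, writing $u'=Z_j'/\sqrt{D'}$, we always have
$$|\Delta_{\xi j}|\le\frac{8|E|}{\nu}\cdot\frac{|\langle Z_{\xi j},Z_j'\rangle|}{\sqrt D}. \tag{6}$$
The sum over $\mathcal D_s$ therefore has $L^2$ norm at most $8|E|n/\nu\le\kappa^3$. By Cauchy–Schwarz and Lemma 5, irregular stages change either side of the claimed inequality by at most $\kappa^{-7}$. $\square$

**Completing the proof.** A score is frozen once it exceeds $\Lambda$. So the final score of a proxy example is at most $\Lambda+\max_j|\Delta_{\xi j}|$. By (6), the Gaussian maximal inequality and (3),
$$\mathbb E\max_j|\Delta_{\xi j}|\le CS\sqrt\iota/\nu\le\Lambda .$$
By (1), $n\Lambda\le CcT$. Summing Lemma 6 over the stages gives, for small $c$,
$$\mathbb E[\text{number of quick stages}]\le0.004J+2n\Lambda\le T/100 .$$

Suppose that stage $J$ ends within the first $R+1$ broadcasts. Each broadcast is a guess of only one stage, so at most $(R+1)/k\le T/6$ stages are not quick. At least $J-T/6\ge T/7$ stages are then quick. By Markov's inequality, this has probability at most $0.07$.

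Combine this with Lemmas 2 and 5 and the probability $0.98$ above. With probability at least $3/4$, the constructed problem satisfies the conclusions of Lemmas 1 and 2, and none of $w^0,\dots,w^R$ in the real game opens a gate $j\ge J$. By averaging, some fixed problem satisfying both lemmas has the same guarantee. Lemma 1 then gives $\|\nabla F(w^t)\|\ge1/3$ and $F(w^t)-F^*\ge T$ for all $t\le R$.

To restore the units, replace every loss by
$$w\mapsto\frac{L_0\varepsilon^2}{L}\,\ell\Big(\frac{Lw}{L_0\varepsilon},\xi\Big),$$
and multiply the messages by $\varepsilon$. The objective becomes $L$-smooth, the noise level becomes $\sigma$, and the heterogeneity becomes $\zeta$. The PL constant is at least $L/(CL_0T)\ge\mu$ for small $c_1$. A gap of $T$ becomes $L_0\varepsilon^2T/L=\Theta(\varepsilon^2/\mu)$. This gives both the initial gap and the claimed lower bounds. $\blacksquare$

## C. Discussions

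Property 2 concerns long training runs, and some such condition is necessary. If $n$ is much larger than $R$, the server can use fresh proxy examples in every round. We have not determined the optimal error for intermediate values of $\kappa$. The lower bound also decays as $1/S$, and we do not know whether slower servers can attain this improvement on every problem.

The hard objective is smooth and PL but not convex, so the convex case remains open. The term $K\zeta$ uses the worst-case form of Assumption 1, in which honest deviations may be chosen adaptively. The term $K\sigma/\sqrt n$ already appears when honest clients report exact gradients. Finally, the attack moves the honest positions between stages, so the lower bound does not apply to a server that tracks identities and is promised a fixed honest set.
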